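# THE SEARCH COST OF NEAR-OPTIMAL CONTROL IN TREE-LIKE MARKOV DECISION PROBLEMS WITH RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how many states a controller must generate per step in order to run a Markov decision problem (MDP) within $\varepsilon$ of the optimal mean stage cost. The MDP is an infinite tree with $b\ge2$ actions per state and $d\ge2$ successors per action. Its transition probabilities are a fixed positive vector, and its costs are independent with a common log-concave density on $[0,1]$. For the long-run average cost, the answer is $\varepsilon^{-1/2+o(1)}$ states per step on average, whatever the values of these parameters. We also find the exact exponent for every discount factor $\alpha$. It does not depend on $b$, and for uniform transitions it is zero precisely when $\alpha\le1/\sqrt d$. The upper bound is attained by a stationary policy based on pruned lookahead. The lower bound holds for all randomized controllers with unlimited memory.

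*Key words and phrases.* Markov Decision Problem, Local Approximation, Average-Case Analysis, Search Cost, Log-Concavity.

## 1. INTRODUCTION

An MDP that is too large to be stored can still be explored around the current state. Heinz, Rambau, and Tuchscherer [HRT] showed that such an exploration yields proven bounds on the optimal discounted cost. With $b$ actions, $d$ successors per action, and a fixed discount factor $\alpha<1$, an interval of width $\varepsilon$ is obtained from $O(\varepsilon^{-\ln(bd)/\ln(1/\alpha)})$ states. Their worst case is the tree-like MDP, in which every transition leads to a new state.

Their experiments raise two questions. Column generation used far fewer states than the bound suggests, so how many are typically needed? Moreover, conclusive results required $\alpha=0.8$, and the authors name long-term effects as the main weakness of their method. Must the effort of a local method explode as $\alpha\to1$?

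We answer both questions for the tree-like MDP with independent random costs. The effort for certified intervals does explode, on every instance. The expected effort for near-optimal control does not, and we compute its exact exponent.

### 1.1. Related Work.

The closest line of work concerns deterministic transitions, that is, $d=1$. Karp and Pearl [KP83] asked how many random edge costs of a tree must be inspected to find a nearly optimal path. Pemantle [Pem09] considered binary trees with Bernoulli rewards of mean below $1/2$. He proved that a loss of $\varepsilon$ per step requires at least $\exp(c\,\varepsilon^{-1/2})$ inspections per step, which matches an upper bound of Aldous [Ald98] in a family of cases. Pruning rules for trees with chance nodes go back to Ballard [Bal83]. We know of no determination of the Karp–Pearl search cost for such trees.

Worst-case guarantees for local planning are exponential in the horizon $1/(1-\alpha)$ [KMN99], and this remains so for Lipschitz models of high dimension [Bel26]. Optimistic planners [BM12, GVM16, JKM+20] have bounds in terms of instance parameters, such as the number of near-optimal nodes. Our algorithm combines the expansion by discounted probability of [BM12, HRT] with action elimination [EMM06].

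Relative values can converge faster than the discount factor suggests [MW77]. For random instances, statements of this kind are known as endogeny or correlation decay [AB05, GGW14]. We prove the version that we need from Efron's monotonicity theorem [Efr65] and a negative dependence argument of Joag-Dev and Proschan [JP83]. The lower bound uses the principle that convolution improves Fisher information [BCG14]. The balance between loss and effort resembles that in Chernoff's Bayesian test for the sign of a normal mean [Che61].

### 1.2. Our contribution.

Let $p_1,\dots,p_d$ be the transition probabilities, and define $\beta\in(0,1]$ by

$$\sum_{k=1}^d(\alpha p_k)^\beta=1. \tag{1}$$

Then $\beta=1$ exactly when $\alpha=1$, which stands for the average cost criterion. Table 1 lists the exponents of $1/\varepsilon$ for the model of Section 2. The last row is the main result.

| Task | Exponent | Example | $\alpha\to1$ |
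|---|---|---|---|
| Neighborhood of [HRT] (upper bound) | $\ln(bd)/\ln(1/\alpha)$ | 9.3 | $\infty$ |
| Certified interval of [HRT] (lower bound) | $\beta/(1-\beta)$ | 3.1 | $\infty$ |
| Estimating the value (exact) | $2\beta/(2-\beta)$ | 1.2 | $2$ |
| Control, states per step (exact) | $\max\{0,\frac{3\beta-2}{4-2\beta}\}$ | 0.11 | $1/2$ |

TABLE 1. The example has $b=4$, $d=2$, uniform transitions, and $\alpha=0.8$.

Here is a heuristic reason for the exponent $1/2$. Separating two actions whose values differ by $x$ takes about $x^{-2}$ states. A difference that small occurs with probability about $x$. Ignoring differences below $x$ therefore loses $x^2$ per step, while resolving the larger ones takes $x^{-1}$ states on average.

A proof has to overcome two obstacles. The lookahead tree contains exponentially many irrelevant branches. In addition, a controller selects its own future states, so it might be drawn towards close decisions or might steer away from them.

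### 1.3. Outline of the Paper.

Section 2 defines the problem and states the results. Section 3 studies the induced MDPs that we use for lookahead. Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bounds.

## 2. FORMAL PROBLEM STATEMENT

The following data are fixed throughout:

- integers $b,d\ge2$ and probabilities $p_1,\dots,p_d>0$ with sum one;
- a discount factor $\alpha\in(0,1]$;
- a log-concave density $f$ that vanishes outside $[0,1]$, for instance the uniform density. We put $\varphi:=\sup f<\infty$.

The states are the finite words over $\{1,\dots,b\}\times\{1,\dots,d\}$, and the initial state $i_0$ is the empty word. Action $a$ in state $i$ leads to the state $iak$ with probability $p_k$. We call $k$ the *outcome*. The *subtree* of $i$ consists of $i$ and its descendants. The stage costs $c_i(a)$ are drawn once, independently, with density $f$. For uniform $p$, this is the MDP of [HRT, Remark 3.19] with random costs.

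To *generate* a state means to read its $b$ costs. A *controller* knows the fixed data but not the costs. At step $t$ it is in a state $X_t$ and generates a finite number $N_t$ of further states, anywhere in the tree. It may act adaptively, randomize, and remember everything. We require only that $X_t$ has been generated before the action $Y_t$ is chosen. Then $X_{t+1}=X_tY_tK_t$, where the outcomes $K_t$ have law $p$ and are independent of each other, of the costs, and of the controller's random bits.

For a nonnegative sequence $(z_t)$, put

$$\langle z_t\rangle:=(1-\alpha)\sum_{t\ge0}\alpha^tz_t\quad(\alpha<1),\qquad \langle z_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t<T}z_t\quad(\alpha=1).$$

The *cost* of a controller is $J:=\langle\mathbb E\,c_{X_t}(Y_t)\rangle$, and its *effort* is $\langle\mathbb EN_t\rangle$. Expectations include the random costs. Let $J^*$ be the infimum of $J$ over all policies that know every cost in advance.

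**Problem 2.1.** Given $\varepsilon>0$, find the least effort of a controller with $J\le J^*+\varepsilon$.

**Theorem 2.2.** *Let $\eta:=\max\{0,(3\beta-2)/(4-2\beta)\}$ with $\beta$ as in (1).*

*(i) For every $\varepsilon\le1/2$ there is a controller with $J\le J^*+\varepsilon$ and effort at most*
$$\varepsilon^{-\eta}\exp\bigl(C\sqrt{\ln(1/\varepsilon)}\bigr).$$
*It implements a stationary deterministic policy. The constant $C$ depends only on the fixed data, and one constant serves all $\alpha\in[1/2,1]$.*

*(ii) For every $\delta>0$ and all sufficiently small $\varepsilon$, each controller with $J\le J^*+\varepsilon$ has effort at least $\varepsilon^{-\eta+\delta}$.*

For $\alpha=1$ we have $\eta=1/2$. In general, $\eta=0$ if and only if $\sum_k(\alpha p_k)^{2/3}\le1$. For uniform transitions,

$$\eta=\max\Bigl\{0,\ \frac{\ln(d\alpha^2)}{2\ln(d/\alpha^2)}\Bigr\}.$$

The same tools settle the approximation of the optimal discounted cost $v^\alpha_{i_0}$.

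**Theorem 2.3.** *Let $\alpha<1$. The least $N$ such that some algorithm generates at most $N$ states and estimates $v^\alpha_{i_0}$ within $\varepsilon$ with probability at least $2/3$ is $\varepsilon^{-2\beta/(2-\beta)+o(1)}$.*

Below, $C$ and $c$ denote positive constants that may change between occurrences.

## 3. INDUCED MDPS AND RELATIVE VALUES

### 3.1. Weights.

Put $q_k:=\alpha p_k$, $q_-:=\min_kq_k$, $q_+:=\max_kq_k<1$, and $\nu:=1-\beta/2$. The *weight* of an outcome sequence $k_1,\dots,k_t$ is $q_{k_1}\cdots q_{k_t}$. For $j$ in the subtree of $i$, let $\omega(i,j)$ be the weight of the outcomes on the path from $i$ to $j$. Under a policy that leads from $i$ to $j$, this is the reduced profit of $j$ in the sense of [HRT].

A *cut* is a finite set $\Gamma$ of outcome sequences containing exactly one prefix of each infinite sequence. By (1), the numbers $q_k^\beta$ form a probability vector. Hence

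$$\sum_{\Gamma}\omega^\beta=1\quad\text{for every cut }\Gamma. \tag{2}$$

For $\tau\in(0,1]$, let $\Gamma_\tau$ be the cut at which the weight first drops below $\tau$. Its weights lie in $[q_-\tau,\tau)$. A finite tree with $d\ge2$ children per inner vertex has fewer inner vertices than leaves, so (2) gives

$$\sum_{\Gamma_\tau}\omega^2\le\tau^{2\nu},\qquad \#\{\text{sequences of weight}\ge\tau\}\le(q_-\tau)^{-\beta}. \tag{3}$$

Let $r=r(\tau)$ be the least integer with $q_+^r<\tau$. Sequences of weight at least $\tau$ have length less than $r$.

The bounds of [HRT] for a finite set $S\ni i_0$ arise by assigning to all states outside $S$ the terminal value $0$ or $v_{\max}:=\sup_{i,a}c_i(a)/(1-\alpha)$, respectively.

**Proposition 3.1.** *Let $\alpha<1$. If these two bounds differ by at most $\varepsilon$, then $d|S|\ge(v_{\max}/\varepsilon)^{\beta/(1-\beta)}$.*

*Proof.* Take a policy attaining the upper bound. The states at which it first leaves $S$ form a cut $\Gamma$ with $|\Gamma|\le d|S|$, and the bounds differ by at least $v_{\max}\sum_\Gamma\omega$. By (2) and Hölder's inequality, $1\le|\Gamma|^{1-\beta}(\sum_\Gamma\omega)^\beta$. □

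We will use the values $V_\tau(i)$ of the lower-bound induced MDPs on $\{j:\omega(i,j)\ge\tau\}$. Thus $V_\tau:=0$ for $\tau>1$, and for $\tau\le1$,

$$V_\tau(i):=\min_aQ_\tau(i,a),\qquad Q_\tau(i,a):=c_i(a)+\sum_kq_kV_{\tau/q_k}(iak).$$

The truncation depends on outcomes only. Consequently, the $b$ variables $Q_\tau(i,a)$ are independent and identically distributed (i.i.d.).

### 3.2. The Truncation Error.

We use the following classical facts; see [SW14]. Products and convolutions of log-concave functions are log-concave. A log-concave density has a log-concave survival function. A nondegenerate weak limit of log-concave laws is log-concave.

We also use Efron's theorem [Efr65]: if $U_1,\dots,U_n$ are independent with log-concave densities and $\Psi$ is bounded and nondecreasing in each argument, then $\mathbb E[\Psi(U_1,\dots,U_n)\mid\sum_kU_k=s]$ is nondecreasing in $s$.

To *tilt by* $\rho(U)$ means to reweight the probability measure by $\rho(U)/\mathbb E\rho(U)$. Here $\rho\ge0$ is always bounded and log-concave, with $\mathbb E\rho(U)>0$. We write $\mathbb E_\rho$ for the tilted expectation. The next lemma is a form of the negative association in [JP83].

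**Lemma 3.2.** *Let $U_1,\dots,U_n$ be independent with log-concave densities, and tilt by $\rho(\sum_kU_k)$. If bounded functions $\psi_k\ge0$ are all nondecreasing or all nonincreasing, then*
$$\mathbb E_\rho\prod_k\psi_k(U_k)\le\prod_k\mathbb E_\rho\psi_k(U_k).$$

*Proof.* Put $U:=U_1$, $S:=\sum_{k\ge2}U_k$, and $\Psi(S):=\mathbb E[\prod_{k\ge2}\psi_k(U_k)\mid S]$. By Efron's theorem, $\Psi$ is monotone in the same direction as $\psi_1$. Let $(U',S')$ be an independent copy of $(U,S)$. By symmetrization, the tilted covariance of $\psi_1(U)$ and $\Psi(S)$ is a positive multiple of the expectation of

$$\bigl(\psi_1(U)-\psi_1(U')\bigr)\bigl(\Psi(S)-\Psi(S')\bigr)\bigl(\rho(U+S)\rho(U'+S')-\rho(U+S')\rho(U'+S)\bigr).$$

If $(U-U')(S-S')\ge0$, the product of the first two factors is nonnegative, and the third factor is nonpositive by log-concavity. Otherwise both signs are reversed. The covariance is therefore nonpositive, which splits off $\psi_1$.

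The tilted law of $(U_2,\dots,U_n)$ is the tilt by the log-concave function $s\mapsto\mathbb E\rho(U+s)$. Induction completes the proof. □

Call $Z$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The parameters $\sigma$ add for arbitrary sums, and their squares add for independent sums.

**Definition 3.3** (Regular pairs)**.** A pair $(U,Z)$ of bounded random variables is *$\sigma$-regular* if

1. $U$ has a log-concave density;
2. the law of $Z$ given $U=u$ is stochastically nondecreasing in $u$;
3. $Z$ is $\sigma$-sub-Gaussian after every tilt by $\rho(U)$.

**Lemma 3.4.**

*(i) If $(U_a,Z_a)$, $a=1,\dots,b$, are i.i.d. and $\sigma$-regular, and $a^*$ minimizes $U_a$, then $(U_{a^*},Z_{a^*})$ is $\sigma$-regular.*

*(ii) If the pairs $(U_k,Z_k)$ are independent and $\sigma_k$-regular, and $\xi$ is independent of them with density $f$, then $(\xi+\sum_kq_kU_k,\ \sum_kq_kZ_k)$ is $\sigma$-regular with $\sigma^2=\sum_kq_k^2\sigma_k^2$.*

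*Proof.* (i) The law of the selected pair is that of $(U_1,Z_1)$ tilted by the log-concave function $u\mapsto\mathbb P[U_1>u]^{b-1}$. Tilting preserves all three properties.

(ii) Call the new pair $(U,Z)$. Property 1 holds by convolution. Given $\xi$ and all $U_k$, the $Z_k$ are independent, and each is stochastically nondecreasing in its own $U_k$. Efron's theorem then gives Property 2.

Now tilt by $\rho(U)$, which leaves these conditional laws unchanged. The functions $\psi_k(u):=\mathbb E[e^{\lambda q_kZ_k}\mid U_k=u]$ are monotone in a common direction. By Lemma 3.2,

$$\mathbb E_\rho e^{\lambda Z}=\mathbb E_\rho\prod_k\psi_k(U_k)\le\prod_k\mathbb E_\rho e^{\lambda q_kZ_k}.$$

The tilted law of $(U_k,Z_k)$ is its tilt by the log-concave function $u\mapsto\mathbb E\rho(\xi+q_ku+\sum_{l\ne k}q_lU_l)$. Applying Property 3 to each factor gives Property 3 for $(U,Z)$. □

**Theorem 3.5.** *As $\tau\to0$, the variables $V_\tau(i)-\mathbb EV_\tau(i)$ converge in $L^2$ to a function $H(i)$ of the costs in the subtree of $i$. There is a constant $g$ such that*

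$$H(i)+g=\min_aQ(i,a),\qquad Q(i,a):=c_i(a)+\sum_kq_kH(iak). \tag{4}$$

*Both $H(i)$ and $Q(i,a)$ have log-concave densities. For $\tau\le1$, both $H(i)-V_\tau(i)$ and $Q(i,a)-Q_\tau(i,a)$ are $C_0\tau^\nu$-sub-Gaussian, where $C_0:=1/(1-q_+^\nu)$. Moreover, $H(i)$ is $C_0$-sub-Gaussian.*

*Proof.* Let $\tau\le1$ and $\tau'\in[q_+\tau,\tau]$. The recursion for $V_\tau(i)$ ends with the value $0$ at the states $j$ whose outcomes form $\Gamma_\tau$. We obtain $V_{\tau'}(i)$ by replacing this value with $\xi_j:=\min_ac_j(a)$ at those $j$ with $\omega(i,j)\ge\tau'$.

For $\theta\in[0,1]$, use $\theta\xi_j$ instead of $\xi_j$, and call the resulting value $U^\theta$. It is a minimum of finitely many affine functions of $\theta$. For fixed $\theta$, all minimizing actions are almost surely unique, and the derivative $Z^\theta$ is propagated through them as in Lemma 3.4.

For $\theta>0$, each pair $(\theta\xi_j,\xi_j)$ is $\frac12$-regular by Hoeffding's lemma. Terminal states that keep the value $0$ are omitted from the sums. Lemma 3.4 and (3) show that $Z^\theta$ is $\frac12\tau^\nu$-sub-Gaussian. By Jensen's inequality, so is

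$$V_{\tau'}(i)-V_\tau(i)=\int_0^1Z^\theta\,d\theta.$$

Summing a geometric series proves convergence and shows that $H(i)-V_\tau(i)$ is $\frac12C_0\tau^\nu$-sub-Gaussian. Since $V_1(i)\in[0,1]$, the variable $H(i)$ is $C_0$-sub-Gaussian. Hence $H(i)-V_\tau(i)$ is $C_0\tau^\nu$-sub-Gaussian for all $\tau>0$. By independence, $Q(i,a)-Q_\tau(i,a)$ is sub-Gaussian with squared parameter

$$\sum_kq_k^2C_0^2(\tau/q_k)^{2\nu}=C_0^2\tau^{2\nu}\sum_kq_k^\beta=C_0^2\tau^{2\nu}.$$

Center all values in the recursion for $V_\tau$. This introduces a deterministic additive constant, which must converge because all other terms do. We obtain (4). Finally, each $Q_\tau(i,a)$ is log-concave by induction, and $Q(i,a)$ has density at most $\varphi$. So $Q(i,a)$ is log-concave, and by (4) so is $H(i)$. □

For $\alpha<1$ we have $V_\tau(i)\to v_i^\alpha$, so $H(i)=v_i^\alpha-\mathbb Ev_i^\alpha$.

### 3.3. Losses and Gaps.

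The *loss* of an action is $A(i,a):=Q(i,a)-\min_{a'}Q(i,a')$. Almost surely, each state has exactly one *optimal* action, the one with loss $0$. The *gap* $G(i)$ is the second smallest loss at $i$. Put $A_t:=A(X_t,Y_t)$.

**Lemma 3.6.** *Every controller satisfies $J-J^*=\langle\mathbb EA_t\rangle$.*

*Proof.* By (4),
$$\mathbb E\,c_{X_t}(Y_t)=g+\mathbb EH(X_t)-\alpha\,\mathbb EH(X_{t+1})+\mathbb EA_t.$$
This also holds for policies that know all costs. We have $\mathbb EH(i_0)=0$. Moreover, $\mathbb E|H(X_t)|=O(\sqrt{t+1})$, by comparison with the maximum of $(bd)^t$ sub-Gaussian variables. Telescoping gives $J=g+\langle\mathbb EA_t\rangle$. Always using the optimal action shows that $J^*=g$. □

**Lemma 3.7.**

*(i) Given all costs strictly below $i$, the probability of $G(i)\le x$ is at most $b^2\varphi x$.*

*(ii) The function $\chi_x(y):=\mathbb P[G(i)\le x\mid H(i)=y]$ is nondecreasing in $y$. For each $y_0$ interior to the support of $H(i)$ there is $c>0$ with $\chi_x(y_0)\ge cx$ for all $x\in[0,1]$.*

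*Proof.* Under the conditioning in (i), the $Q(i,a)$ are independent with densities at most $\varphi$. Take a union bound over pairs of actions.

For (ii), let $\bar F$ be the survival function of $Q(i,a)-g$. Then $\chi_x(y)=1-(\bar F(y+x)/\bar F(y))^{b-1}$. Both claims follow because $\ln\bar F$ is concave and has negative slope at $y_0$. □

## 4. A PRUNING ALGORITHM FOR NEAR-OPTIMAL CONTROL

### 4.1. Algorithm.

Let $\Omega$ be the set of all weights, including $1$. Its elements are called *levels*. For a level $w<1$, let $w^+$ be the next larger level. Then $w^+\le w/q_+$. For $x\le1$, let $[x]$ be the smallest level that is at least $x$. Then $V_x=V_{[x]}$.

The algorithm refines its estimates level by level and discards actions that fall behind. Its parameters are a final level $\tau\in\Omega$ and a margin $\Lambda\ge1$.

---

**Algorithm 1** Pruned lookahead (results of calls are stored and reused)

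EVAL$(i,w)$:

1. If $w=1$, generate $i$ and let $D$ be the set of all actions. Otherwise call EVAL$(i,w^+)$ and put $D:=P(i,w^+)$.
2. For $a\in D$, put $\hat Q_w(i,a):=c_i(a)+\sum_{k:\,q_k\ge w}q_k\cdot\mathrm{EVAL}(iak,[w/q_k])$.
3. Put $\hat V_w(i):=\min_{a\in D}\hat Q_w(i,a)$.
4. Put $P(i,w):=\{a\in D:\hat Q_w(i,a)\le\hat V_w(i)+4\Lambda w^\nu\}$ and return $\hat V_w(i)$.

DECIDE$(i)$:

1. Call EVAL$(i,w)$ for the levels $w$ in decreasing order, until $|P(i,w)|=1$ or $w=\tau$.
2. Return the first action that minimizes $\hat Q_w(i,\cdot)$.

---

The controller uses $Y_t:=\mathrm{DECIDE}(X_t)$. This action depends only on costs at distance less than $r=r(\tau)$ below $X_t$. There are at most $r^d$ levels $w\ge\tau$, so the number of evaluations exceeds the number of states read by at most this factor.

### 4.2. Analysis of One Decision.

Put $\Delta_l:=6\Lambda q_+^{(l-1)\nu}$ for $l\ge1$. Consider a path $j_0,\dots,j_t$ with actions $a_0,\dots,a_{t-1}$. The path is *plausible* if $A(j_{t-l},a_{t-l})\le\Delta_l$ for $l=1,\dots,t$. An index $l$ is a *tie* of the path if $G(j_{t-l})\le\Delta_l$.

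For an integer $m$, let $\mathcal E(i)$ be the event that the following two conditions hold.

- **(E1)** For all $j$ at distance less than $r$ below $i$, all actions $a$, and all levels $w\ge\tau$, the variable $Q_w(j,a)-Q(j,a)$ is within $\Lambda w^\nu$ of its mean.
- **(E2)** Every path from $i$ of length at most $r$ has fewer than $m$ ties.

**Lemma 4.1.** *For each constant $K$, one can choose $\Lambda,m=O(\sqrt r)$ such that $\mathcal E(i)$ fails with probability at most $e^{-Kr}$.*

*Proof.* Condition (E1) consists of $e^{O(r)}$ inequalities. By Theorem 3.5, each fails with probability at most $2e^{-\Lambda^2/(2C_0^2)}$. So a large multiple of $\sqrt r$ suffices for $\Lambda$.

For (E2), fix a path and $m$ of its indices. The gaps at deeper states are determined by the costs strictly below any higher state of the path. Applying Lemma 3.7(i) repeatedly shows that all $m$ indices are ties with probability at most

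$$(6b^2\varphi\Lambda)^m\,q_+^{\nu m(m-1)/2}.$$

There are at most $r(2bd)^r$ choices of path and indices. A large multiple of $\sqrt r$ therefore suffices for $m$. □

Since $\tau>q_+^r$, we can fix a constant $K$ such that

$$\zeta:=b^re^{-Kr/2}\le\tau^2(bd)^{-r}. \tag{5}$$

We choose $\Lambda$ and $m$ accordingly.

**Lemma 4.2.** *On the event $\mathcal E(i)$, the following statements hold.*

*(i) For each outcome sequence of length at most $r$, at most $b^m$ plausible paths from $i$ have these outcomes.*

*(ii) For every level $w\ge\tau$, the call EVAL$(i,w)$ returns $V_w(i)$ and generates at most $b^m(q_-w)^{-\beta}$ states.*

*(iii) The action DECIDE$(i)$ has loss at most $2\Lambda\tau^\nu$. If DECIDE$(i)$ reaches a level $w<1$, then $G(i)\le6\Lambda(w/q_+)^\nu$.*

*Proof.* (i) The action sequences of these paths form a tree that branches only at ties. By (E2), it has at most $b^m$ leaves.

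(ii) The product $w'\omega(i,j)$ does not decrease along nested calls EVAL$(j,w')$. Hence all calls satisfy $w'\omega(i,j)\ge w$ and are covered by (E1). The mean in (E1) does not depend on the action, so

$$\bigl|Q_{w'}(j,a)-Q_{w'}(j,a')-\bigl(Q(j,a)-Q(j,a')\bigr)\bigr|\le2\Lambda w'^{\,\nu}. \tag{6}$$

If $a$ minimizes $Q_{w'}(j,\cdot)$ and $w''>w'$ is a level, two applications of (6) give $Q_{w''}(j,a)\le V_{w''}(j)+4\Lambda w''^{\,\nu}$. By induction over decreasing levels, this minimizer has not been discarded before level $w'$, and all computed values are exact. By (6) again, $P(j,w')$ contains the optimal action, and all its members have loss at most $6\Lambda w'^{\,\nu}$.

Suppose that $u$ is generated. Let $j$ be its ancestor at distance $l\ge1$ in the subtree of $i$, and let $a$ be the action leading from $j$ towards $u$. Then $a$ belonged to $D$ in a call EVAL$(j,w')$ with $w'\le\omega(j,u)\le q_+^l$. Thus $a\in P(j,w'^+)$ and $w'^+\le q_+^{l-1}$, which gives $A(j,a)\le\Delta_l$. So the path from $i$ to $u$ is plausible and has weight at least $w$. Part (i) and (3) give the count.

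(iii) If only one action remains, it is optimal. Otherwise the chosen action minimizes $Q_\tau(i,\cdot)$, and (6) bounds its loss. If a level $w<1$ is reached, then $P(i,w^+)$ contains two actions, each with loss at most $6\Lambda(w^+)^\nu$. □

### 4.3. Analysis along the Trajectory.

The subtree of $X_t$ does not have the original distribution, because earlier decisions have looked into it. The next lemma shows that this bias produces few additional close decisions.

**Lemma 4.3.** *For every $t$,*
$$\mathbb P[\mathcal E(X_t)\text{ fails}]\le\zeta,\qquad\mathbb E[A_t;\ \mathcal E(X_t)\text{ fails}]\le C\zeta,$$
*and $\mathbb P[G(X_t)\le x]\le Cb^mx$ for all $x\ge\tau^\nu$.*

*Proof.* Put $s:=\max\{0,t-r\}$. The state $X_s$ is determined by $K_0,\dots,K_{s-1}$ and costs at depth less than $t$. For $u$ at distance $t-s$ below $X_s$, let $p(u)$ be the probability of the outcome sequence leading from $X_s$ to $u$. Given $X_s$ and all costs, the probability of $X_t=u$ is at most $p(u)$. Also $\sum_up(u)\le b^r$.

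Every nonnegative function $\Phi$ of the costs in a subtree therefore satisfies $\mathbb E\Phi(X_t)\le b^r\,\mathbb E\Phi(i_0)$. The first two claims follow from Lemma 4.1, the Cauchy–Schwarz inequality, and $\mathbb E\max_aA(i_0,a)^2\le C$.

If $\mathcal E(X_s),\dots,\mathcal E(X_{t-1})$ all hold, the losses on the path from $X_s$ to $X_t$ are at most $2\Lambda\tau^\nu\le\Delta_r$. That path is then plausible. Let $I(u)$ indicate that the path from $X_s$ to $u$ is plausible. We obtain

$$\mathbb P[G(X_t)\le x]\le r\zeta+\mathbb E\sum_up(u)\,I(u)\,\mathbf 1[G(u)\le x].$$

Fix a state $u$ of depth $t$. Condition on $K_0,\dots,K_{s-1}$ and on all costs outside the subtree of $u$. This determines $X_s$. Lowering $H(u)$ cannot increase the loss of an action on the path to $u$, so $I(u)$ is a nonincreasing function of $H(u)$. On the other hand, $\chi_x$ is nondecreasing by Lemma 3.7(ii).

Oppositely monotone functions of one variable have nonpositive covariance. We may therefore replace $\mathbf 1[G(u)\le x]$ by its mean, which is at most $b^2\varphi x$. By Lemma 4.2(i), we have $\sum_up(u)I(u)\le b^m$ on $\mathcal E(X_s)$. Hence

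$$\mathbb P[G(X_t)\le x]\le r\zeta+b^2\varphi x\,(b^m+b^r\zeta).$$

By (5), $r\zeta\le\tau^2\le x$ and $b^r\zeta\le1$. □

*Proof of Theorem 2.2(i).* A positive loss is at least the gap. Lemmas 4.2(iii) and 4.3 thus give, for every $t$,

$$\mathbb EA_t\le2\Lambda\tau^\nu\,\mathbb P[G(X_t)\le2\Lambda\tau^\nu]+C\zeta\le e^{C\sqrt r}\tau^{2\nu}. \tag{7}$$

If $\mathcal E(X_t)$ fails, at most $(bd)^r$ states are generated. By (5), this contributes at most $1$ to $\mathbb EN_t$.

Otherwise, suppose that the last level reached lies in $(2^{-l-1},2^{-l}]$. Then at most $Cb^m2^{l\beta}$ states are generated. By Lemmas 4.2(iii) and 4.3, this case has probability at most $C\Lambda b^m2^{-l\nu}$. Summing over $0\le l\le\log_2(1/\tau)$ gives

$$\mathbb EN_t\le e^{C\sqrt r}\max\{1,\tau^{\nu-\beta}\}=e^{C\sqrt r}(\tau^{2\nu})^{-\eta}. \tag{8}$$

Let $\tau$ be the largest level for which the right side of (7) is at most $\varepsilon$. Consecutive levels differ by a factor of at most $1/q_+$. Hence $r=O(\ln(1/\varepsilon))$ and $\tau^{2\nu}\ge\varepsilon e^{-C\sqrt r}$. Lemma 3.6 and (8) give the result.

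The constants depend on $\alpha$ only through bounds that keep $q_-$ and $q_+$ away from $0$ and $1$. They are therefore uniform for $\alpha\in[1/2,1]$. □

## 5. LOWER BOUNDS

We first show that a controller with few generated states cannot resolve a small gap. We then show that it cannot avoid small gaps.

### 5.1. Shifting Unexplored Values.

**Lemma 5.1.** *For each integer $m\ge2$ there is a constant $C_m$ with the following property. If $\mathbf H$ is a vector of $n$ independent copies of $H(i_0)$, $y\in\mathbb R^n$, and $E\subseteq\mathbb R^n$ is a Borel set, then*
$$\mathbb P[\mathbf H+y\in E]^{1/m}\le\mathbb P[\mathbf H\in E]^{1/m}+C_m\|y\|_2.$$

*Proof.* Say that a variable with density $h$ and distribution function $F$ has *order $l$* if $h\le C\min\{F,1-F\}^{1-1/l}$ for some $C$. We first show that $H(i_0)$ has every order. It has order $1$, since its density is at most $b\varphi$.

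Let $U$ have order $l$, and let $U'$ be independent of $U$ with density at most $\varphi$. Fix $z$ and put $\pi:=\mathbb P[U+U'\le z]$. Split the convolution integral for the density of $U+U'$ at $z$ into the parts where $F\le\theta$ and $F>\theta$. They are at most $\varphi\theta$ and $C\theta^{-1/l}\pi$, respectively. Choosing $\theta=\pi^{l/(l+1)}$, and treating the upper tail in the same way, shows that $U+U'$ has order $l+1$.

Scaling and translation preserve the order. So does taking the minimum of $b$ independent copies, which has density $bh(1-F)^{b-1}$, distribution function at least $F$, and survival function $(1-F)^b$. Apply these observations to (4) with $U=q_1H(ia1)$. If $H(i_0)$ has order $l$, it follows that it has order $l+1$.

Now let $h$ and $F$ belong to $H(i_0)$. The log-concave density $h$ tends to zero at the ends of its support, so it is absolutely continuous on $\mathbb R$. Put $s:=h'/h$. Bounding $\ln h$ by its tangent gives $|s|\le h/\min\{F,1-F\}$. Hence $|s|\le C\min\{F,1-F\}^{-1/l}$ for every $l$. Since $F(H(i_0))$ is uniform, $s(H(i_0))$ has all moments. Its mean is $\int h'=0$.

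The function $R(\theta):=\mathbb P[\mathbf H+\theta y\in E]$ is absolutely continuous, and

$$R'(\theta)=-\mathbb E\Bigl[\mathbf 1_E(\mathbf H+\theta y)\sum_jy_js(\mathbf H_j)\Bigr].$$

By the Marcinkiewicz–Zygmund inequality, the sum has $L^m$-norm at most $C_m\|y\|_2$. Hölder's inequality gives $|R'|\le C_m\|y\|_2R^{1-1/m}$. Integrating over $[0,1]$ proves the claim. □

Let $S$ be a finite subset of the subtree of $i$ with $i\in S$. A state in this subtree is *touched* if its own subtree meets $S$. For $\tau\le1$, let $B$ be the set of untouched states whose parent $j$ is touched and satisfies $\omega(i,j)\ge\tau$. The states of $B$ have disjoint subtrees.

By unrolling (4), we regard $Q(i,a)$ as a function of the values $H(j)$, $j\in B$, and of the costs outside these subtrees.

**Lemma 5.2.** *Let $|S|\le\tau^{-\beta}/2$ and $x>0$. Put $y_j:=4x\,\omega(i,j)^{\beta-1}$ for $j\in B$. Then $\|y\|_2\le Cx\sqrt r\,\tau^{-\nu}$. Adding $y_j$ to $H(j)$ for all $j\in B$ below an action $a$ of $i$ increases $Q(i,a)$ by at least $2x$.*

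*Proof.* At most $r|S|$ touched states have weight at least $\tau$, so $|B|\le bdr|S|$. All weights in $B$ are at least $q_-\tau$, and $\beta\le1$. Thus $\|y\|_2^2\le Cx^2r\,\tau^{-\beta}\tau^{2\beta-2}$, which is the first claim.

Consider a deterministic policy that starts with $a$. Stop it when it enters $B$ or when the weight drops below $\tau$. The stopping states form a cut. Those outside $B$ are touched and have disjoint subtrees, so there are at most $|S|$ of them. They contribute at most $|S|\tau^\beta\le1/2$ to the sum (2).

The shift therefore increases the value of this policy by $4x\sum_j\omega(i,j)^\beta\ge2x$, where the sum runs over its stopping states in $B$. Since $Q(i,a)$ is the minimum of these values, the second claim follows. □

Consider an arbitrary controller. Let $\mathcal F_t$ be its information when it chooses $Y_t$, including its random bits. Let $M_t$ be the number of states generated up to then that lie in the subtree of $X_t$. Given $\mathcal F_t$, the unread costs are still independent with density $f$.

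**Lemma 5.3.** *For all $t\ge0$, $x>0$, $\tau\le1$, and $m\ge2$,*
$$\mathbb P[G(X_t)\le x]\le2^m\frac{\mathbb EA_t}{x}+2\tau^\beta\,\mathbb EM_t+\bigl(C_m'x\sqrt r\,\tau^{-\nu}\bigr)^m,$$
*where $C_m'$ depends only on $m$ and the fixed data.*

*Proof.* The event $M_t>\tau^{-\beta}/2$ has probability at most $2\tau^\beta\mathbb EM_t$. Outside this event, apply Lemma 5.2 to $i=X_t$, $a=Y_t$, and the generated states in the subtree of $X_t$. Condition on $\mathcal F_t$ and on the costs outside the subtrees of $B$. The values $H(j)$, $j\in B$, are then independent copies of $H(i_0)$.

If $G(X_t)\le x$, some action $a'\ne Y_t$ satisfies $Q(X_t,a')\le Q(X_t,Y_t)+x$. After the shift below $Y_t$, the loss of $Y_t$ is thus at least $x$. By Lemma 5.1, the conditional probability of $G(X_t)\le x$ is at most $2^m$ times that of $A_t\ge x$, plus $(2C_m\|y\|_2)^m$. Take expectations and apply Markov's inequality. □

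### 5.2. Small Gaps Cannot Be Avoided.

**Lemma 5.4.** *There is $\delta_0\in(0,1)$ with the following property. Mark the states of depth $\ell$ independently, each with probability at most $\delta_0$. Let $Z_\ell$ be the largest probability with which a policy that knows the marks reaches a marked state from $i_0$. Then $\mathbb EZ_\ell\le1/4$ for every $\ell$.*

*Proof.* We may assume that each probability equals $\delta_0$. Then $Z_{\ell+1}$ has the law of $\max_a\sum_kp_kZ_\ell^{(a,k)}$, with independent copies of $Z_\ell$. Put $\kappa:=\sum_kp_k^2<1$.

Suppose that $\mathbb Ee^{\lambda Z_\ell}\le e^{\lambda\mu+\lambda^2\sigma^2/2}$ for all $\lambda\ge0$. Put $\sigma':=\sqrt\kappa\,\sigma$ and $\lambda':=\lambda+\sqrt{2\ln b}/\sigma'$. By Jensen's inequality,

$$\mathbb Ee^{\lambda Z_{\ell+1}}\le\bigl(b\,e^{\lambda'\mu+\lambda'^2\sigma'^2/2}\bigr)^{\lambda/\lambda'}\le e^{\lambda(\mu+\sigma'\sqrt{2\ln b})+\lambda^2\sigma'^2/2}.$$

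For any $\sigma_0>0$, the hypothesis holds for $Z_0$ with $\mu=\sigma=\sigma_0$ if $\delta_0\le\sigma_0e^{-2/\sigma_0^2}$. To see this, treat $\lambda\le2/\sigma_0^2$ and $\lambda\ge2/\sigma_0^2$ separately. Induction gives $\mathbb EZ_\ell\le\sigma_0\bigl(1+\sqrt{2\ln b}/(1-\sqrt\kappa)\bigr)$. Choose $\sigma_0$ small. □

Put $p_+:=\max_kp_k<1$.

**Lemma 5.5.** *There is $c>0$ such that every controller satisfies, for all $t,\ell\ge0$ and $x\in(0,1]$,*
$$\sum_{l=0}^{\ell}\Bigl(\mathbb P[G(X_{t+l})\le x]+\mathbb P[A_{t+l}\ge x]\Bigr)\ge cx\Bigl(\frac34-p_+^\ell\,\mathbb EM_t\Bigr).$$

*Proof.* Choose $y_0$ with $\mathbb P[H(i_0)<y_0]=\delta_0$. Let $X'_0=X_t,X'_1,\dots,X'_\ell$ be the trajectory that uses optimal actions and the outcomes $K_t,\dots,K_{t+\ell-1}$. Define touched states by the states generated up to step $t$.

At most $M_t$ touched states lie at distance $\ell$ below $X_t$. So $X'_\ell$ is touched with probability at most $p_+^\ell\mathbb EM_t$. Mark the untouched states $u$ at this distance that have $H(u)<y_0$. By Lemma 5.4, applied conditionally on $\mathcal F_t$, the state $X'_\ell$ is marked with probability at most $1/4$.

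Now condition on $\mathcal F_t$, the outcomes, the costs at distance less than $\ell$ below $X_t$, and all values $H(u)$ at distance $\ell$. These data determine $X'_\ell$. If it is untouched and unmarked, then $G(X'_\ell)\le x$ has conditional probability $\chi_x(H(X'_\ell))\ge cx$, by Lemma 3.7(ii). Hence

$$\mathbb P[G(X'_\ell)\le x]\ge cx\Bigl(\frac34-p_+^\ell\mathbb EM_t\Bigr).$$

On the event $G(X'_\ell)\le x$ there are two possibilities. If the controller uses optimal actions at steps $t,\dots,t+\ell-1$, then $G(X_{t+\ell})\le x$. Otherwise it uses a nonoptimal action at some step $t+l$. Then $A_{t+l}\ge G(X_{t+l})$, so $G(X_{t+l})\le x$ or $A_{t+l}\ge x$. A union bound finishes the proof. □

### 5.3. Proofs of the Remaining Results.

*Proof of Theorem 2.2(ii).* Let $W$ be the effort of a controller with $J\le J^*+\varepsilon$. If $\eta=0$, then $\alpha<1$, and $N_0\ge1$ gives $W\ge1-\alpha$. So assume $\eta>0$. We may also assume $W\le1/\varepsilon$.

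We claim that there is an $\ell=O(\ln(1/\varepsilon))$ such that, for all $x,\tau\in(0,1]$ and $m\ge2$,

$$\frac{cx}{\ell+1}\le C\,2^m\frac\varepsilon x+C\tau^\beta W+\bigl(C_m'x\sqrt r\,\tau^{-\nu}\bigr)^m. \tag{9}$$

For $\alpha<1$, Lemma 3.6 gives $\mathbb EA_0\le\varepsilon/(1-\alpha)$, and $\mathbb EM_0\le W/(1-\alpha)$. By Lemma 3.7(ii), $\mathbb P[G(i_0)\le x]\ge cx$. Lemma 5.3 with $t=0$ gives (9) with $\ell=0$.

For $\alpha=1$, each generated state in the subtree of $X_t$ remains in the subtree of $X_{t+1}$ with conditional probability at most $p_+$. Thus $\mathbb EM_{t+1}\le p_+\mathbb EM_t+\mathbb EN_{t+1}$, and $\langle\mathbb EM_t\rangle\le W/(1-p_+)$. Let $\ell$ be the least integer with $p_+^\ell\le\varepsilon(1-p_+)/4$. Insert Lemma 5.3 and $\mathbb P[A_t\ge x]\le\mathbb EA_t/x$ into Lemma 5.5. Averaging over $t$ and using Lemma 3.6 gives (9).

Now fix $\theta\in(0,1/4)$ and put

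$$x:=\varepsilon^{1/2-\theta},\qquad\tau^\nu:=x^{1-\theta},\qquad m:=\lceil2/\theta\rceil.$$

Then $r=O(\ln(1/\varepsilon))$. The first term on the right of (9) is $O(x\varepsilon^{2\theta})$, and the last is $O(x^2r^{m/2})$. Both are $o(x/(\ell+1))$ as $\varepsilon\to0$. Therefore

$$W\ge\frac{c\,x\,\tau^{-\beta}}{\ell+1}=\frac{c}{\ell+1}\,\varepsilon^{(1/2-\theta)(1-(1-\theta)\beta/\nu)}.$$

As $\theta\to0$, the exponent tends to $(\nu-\beta)/(2\nu)=-\eta$. □

*Proof of Theorem 2.3.* Since $\mathbb Ev^\alpha_{i_0}$ is determined by the fixed data, it is equivalent to estimate $H(i_0)$.

For the upper bound, let $\tau$ be the largest level with $3C_0\tau^\nu\le\varepsilon$. Run EVAL$(i_0,\tau)$, stopping it if it would exceed the bound of Lemma 4.2(ii), and subtract $\mathbb EV_\tau(i_0)$ from the result. By Theorem 3.5, Chebyshev's inequality, and Lemmas 4.1 and 4.2, the error is at most $\varepsilon$ with probability at least $8/9-o(1)$. The number of states is at most $\varepsilon^{-\beta/\nu-o(1)}$.

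For the lower bound, let an algorithm generate at most $N$ states, which we may assume include $i_0$. Apply Lemma 5.2 below all actions of $i_0$, with $\tau^{-\beta}=2N$ and $x=3\varepsilon/2$. The shift increases $H(i_0)$ by at least $3\varepsilon$, so it turns every correct estimate into an incorrect one.

Apply Lemma 5.1 with $m=2$ conditionally, as in the proof of Lemma 5.3. The triangle inequality in $L^2$ then yields

$$\sqrt{2/3}\le\sqrt{1/3}+C\varepsilon\sqrt{\ln(2N)}\,N^{\nu/\beta}.$$

Hence $N\ge\varepsilon^{-\beta/\nu+o(1)}$. Finally, $\beta/\nu=2\beta/(2-\beta)$. □

### 5.4. Limitations.

Theorems 2.2 and 2.3 are average-case statements. They give no certificate for an individual instance, and Proposition 3.1 shows that the intervals of [HRT] cannot be obtained at comparable effort when $\alpha$ is close to one.

The proofs use the infinite tree, the common vector of transition probabilities, and the independence and log-concavity of the costs. They do not cover structured models such as the elevator MDP of [HRT]. The subpolynomial factors in both theorems remain undetermined.

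## 6. CONCLUSION

On tree-like MDPs with independent log-concave costs, local search can handle arbitrarily long horizons. Near-optimal long-run control takes $\varepsilon^{-1/2+o(1)}$ generated states per step, and no controller achieves a smaller exponent. The number of actions affects only subpolynomial factors. Below an explicit threshold for the discount factor, the entire effort is subpolynomial in $1/\varepsilon$.

It would be interesting to know whether the exponent $1/2$ persists for general cost densities and for transition probabilities that vary randomly between actions.
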